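# Sharp Smoothing Rates and Mesh-Uniform Error Estimates for a Nonsmooth Constrained Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothed finite difference approximations of a control constrained tracking problem governed by $-\Delta y+\lambda\max(0,y)=u+g$. On a fixed mesh, square root smoothing with parameter $\epsilon$ gives solutions within $O(\epsilon^{2/3})$ of the discrete solution set. No nondegeneracy is needed, and the exponent is sharp. On the unit square with $H^2$ data, the objective error of the five-point scheme is $O(h^2+\epsilon)$. If, in addition, the continuous solution has quadratic growth and its state has nondegenerate zeros, we bound the errors in state and control uniformly in $h$ and $\epsilon$. For a suitable $\epsilon$ the bound is $O(h^2|\log h|^3)$ with square root smoothing and $O(h^2)$ with a band-limited smoothing. Both carry an extra factor $|\log h|^{1/2}$ if the nodal set reaches the boundary. An example with an interior nodal curve attains the bound for square root smoothing and shows that the unsmoothed scheme can be only first order accurate.

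**Key words.** Nonsmooth optimal control, five-point scheme, smoothing parameter, error estimates

**AMS subject classifications.** 49M25, 49K20, 65N15

## 1 Introduction

A model problem in the optimal control of nonsmooth elliptic equations is

$$\begin{array}{ll}\text{minimize}&J(y,u)=\frac12\int_\Omega(y-z_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx\\ \text{subject to}&-\Delta y+\lambda y^+=u+g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\ &u\le q,\end{array}\tag{1.1}$$

where $y^+=\max(0,y)$ and $\alpha,\lambda>0$. We take $\Omega=(0,1)^2$ with boundary $\Gamma$, and $z_d,u_d,g,q\in H^2(\Omega)$.

First order conditions for problems of this type were derived by Christof, Clason, Meyer and Walther [5], and no-gap second order conditions by Nhu [11]. Clason, Nhu and Rösch [7] proved finite element error estimates for a nonsmooth quasilinear problem, using a second order condition and an assumption on a level set of the state. Our concern is a different one: the interaction of a smoothing parameter with a nodal discretization.

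A finite difference or mass lumped discretization of (1.1) leads to

$$\begin{array}{ll}\text{minimize}&J_h(Y,U)=\frac12(Y-Z_d)^TH(Y-Z_d)+\frac\alpha2(U-U_d)^TM(U-U_d)\\ \text{subject to}&AY+\lambda DY^+=NU+c,\qquad U\le b.\end{array}\tag{1.2}$$

The matrices $H,M,A,D$ are symmetric positive definite, $D$ is diagonal, and $N$ may be rectangular. Scalar functions act on vectors componentwise. The smoothed problem is

$$\text{minimize }J_h(Y,U)\quad\text{subject to}\quad AY+\lambda D\phi_\epsilon(Y)=NU+c,\quad U\le b.\tag{1.3}$$

We use smoothing functions of the form introduced by C. Chen and Mangasarian [3],

$$\phi_\epsilon(t)=\int_{\mathbb R}(t-\epsilon s)^+\kappa(s)\,ds.$$

Here $\kappa$ is a continuous even probability density with $\kappa(s)\le C(1+|s|)^{-\beta}$ for some $\beta\ge3$. From Section 2.3 on we also require that $\hat\kappa(\tau)=\int\kappa(s)\cos(\tau s)\,ds$ be nonincreasing on $[0,\infty)$. With $r_\epsilon(t)=\phi_\epsilon(t)-t^+$, integration gives

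$$0\le r_\epsilon(t)\le C\epsilon\Big(1+\frac{|t|}\epsilon\Big)^{2-\beta},\quad |\phi_\epsilon'(t)-1_{t>0}|\le C\Big(1+\frac{|t|}\epsilon\Big)^{1-\beta},\quad 0\le\phi_\epsilon''(t)\le\frac C\epsilon\Big(1+\frac{|t|}\epsilon\Big)^{-\beta}.\tag{1.4}$$

For $\epsilon=0$, problem (1.3) is (1.2), and we set $\phi_0'(0)=\frac12$. The main example is the square root smoothing

$$\phi_\epsilon(t)=\tfrac12\big(t+\sqrt{t^2+\epsilon^2}\big),\qquad\kappa(s)=\tfrac12(1+s^2)^{-3/2}.\tag{1.5}$$

It has $\beta=3$ and $\hat\kappa(\tau)=\tau K_1(\tau)\asymp(1+\tau)^{1/2}e^{-\tau}$, where $K_1$ is the modified Bessel function. A second example is the band-limited kernel

$$\kappa(s)=\frac3{8\pi}\Big(\frac{\sin(s/4)}{s/4}\Big)^4.\tag{1.6}$$

It has $\beta=4$, and $\hat\kappa$ is a cubic B-spline supported in $[-1,1]$.

The closest earlier work is that of X. Chen [4], who analyzed (1.3) with the function (1.5). For fixed $h$, Theorem 2.3 of [4] bounds the distance between solutions of (1.3) and (1.2) by $O(\epsilon)$ under a differentiability hypothesis. When $N$ is invertible, that hypothesis means that the discrete optimal state has no zero component. Combined with Theorem 2.4 of [4], it gives an objective error $O(h^\gamma)+O(\epsilon)$, $\gamma<1$. This requires regularity of the continuous solution and a Hölder continuous approximation of the discrete control. The error in the control relative to (1.1) is not estimated there.

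Section 2 improves these results in three steps. Theorem 2.1 removes the differentiability hypothesis and gives the rate $\epsilon^{2/3}$ for (1.5). The rate becomes $\epsilon^2$ when the optimal states have no zero components. Theorem 2.2 gives the objective error $O(h^2+\epsilon)$ with no assumption on the solutions.

The main result is Theorem 2.3. It assumes quadratic growth and nondegenerate zeros of the optimal state $y^*$. For (1.5) and a nodal set that does not reach $\Gamma$, it bounds the discrete $L^2$ errors of state and control by

$$C\Big(h^2+\epsilon^2|\log\epsilon|+h\,\hat\kappa\Big(\frac{2\pi\epsilon}{Lh}\Big)\Big).$$

Here $L$ bounds $|\nabla y^*|$ on the nodal set, and $C$ is independent of $h$ and $\epsilon$. The last term grows as $\epsilon$ decreases, because the grid then fails to resolve the jump in the coefficient of the adjoint equation. Quadrature errors of this kind, and the use of kernels with compact Fourier support to remove them, are known in level set methods [8, 13].

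Section 3 shows that the exponent $2/3$ and the displayed bound are both attained. Thus smoothing can raise the order of the scheme from one to two.

## 2 Convergence rates of the smoothed discrete problem

We write $\mathcal S$, $\mathcal S_h$ and $\mathcal S_{h,\epsilon}$ for the sets of global solutions of (1.1), (1.2) and (1.3). They are nonempty by the direct method. The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ denotes such inequalities in both directions. Constants never depend on $\epsilon$. In Sections 2.2 and 2.3 they do not depend on $h$ either.

### 2.1 Problems (1.3) and (1.2)

**Theorem 2.1** *Fix arbitrary data in (1.2). For all $\epsilon\in(0,1]$ and $(Y,U)\in\mathcal S_{h,\epsilon}$,*

$$\operatorname{dist}((Y,U),\mathcal S_h)\le C\epsilon^{1-1/\beta}.$$

*The bound improves to $C\epsilon$ if $\kappa$ has compact support. It improves to $C\epsilon^{\beta-1}$ if no optimal state of (1.2) has a zero component.*

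**Proof:** Let $Y_\epsilon(U)$ solve the equality constraint of (1.3). If $(Y,U)$ satisfies this constraint with residual $r$, monotonicity of $\phi_\epsilon$ gives

$$\|Y-Y_\epsilon(U)\|\le\|A^{-1}\|\,\|r\|.\tag{2.1}$$

In particular $\|Y_\epsilon(U)-Y_0(U)\|\lesssim\epsilon$. As in [4], the sets $\mathcal S_{h,\epsilon}$ are therefore uniformly bounded, and their accumulation points as $\epsilon\to0$ lie in $\mathcal S_h$.

Suppose the first assertion fails. Then along some sequence $\epsilon\to0$ there are $z=(Y,U)\in\mathcal S_{h,\epsilon}$ converging to $z^*=(Y^*,U^*)\in\mathcal S_h$ such that $t=\|z-z^*\|$ satisfies $t/\epsilon^{1-1/\beta}\to\infty$. We may assume $(z-z^*)/t\to d=(d_Y,d_U)$. Let $d'$ be the directional derivative of $Y\mapsto Y^+$ at $Y^*$ in the direction $d_Y$. Since $\epsilon/t\to0$,

$$Ad_Y+\lambda Dd'=Nd_U,\qquad (d_U)_i\le0\ \text{ if }U_i^*=b_i.$$

The constraints of (1.2) are piecewise affine, so $z^*+\tau d$ is feasible for small $\tau>0$. Hence $\nabla J_h(z^*)^Td\ge0$.

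Consider $\hat z=(\hat Y,\hat U)=z-\frac t2d$. Eventually $\hat U\le b$. Indeed, if $U_i^*=b_i$, then either $(d_U)_i=0$ and $\hat U_i=U_i$, or $(\hat U_i-b_i)/t\to(d_U)_i/2<0$. The residual of $\hat z$ in the smoothed equation is

$$\lambda D\big(\phi_\epsilon(\hat Y)-\phi_\epsilon(Y)+\tfrac t2d'\big).$$

If $(d_Y)_i=0$, its $i$th component vanishes. Otherwise $\hat Y_i$ and $Y_i$ have modulus $\gtrsim t$. They share the sign of $Y_i^*$, or that of $(d_Y)_i$ when $Y_i^*=0$. The $i$th component of the bracket is then

$$r_\epsilon(\hat Y_i)-r_\epsilon(Y_i)=O(\epsilon^{\beta-1}t^{2-\beta}).$$

By (2.1), optimality of $z$, and expansion of the quadratic $J_h$ at $z^*$,

$$-C\epsilon^{\beta-1}t^{2-\beta}\le J_h(\hat z)-J_h(z)=-\tfrac t2\nabla J_h(z^*)^Td-\tfrac38t^2\big(d^T\nabla^2J_h\,d+o(1)\big).$$

Thus $t^\beta\lesssim\epsilon^{\beta-1}$, a contradiction. If $\kappa$ has compact support, start from $t/\epsilon\to\infty$ instead. The residual is then eventually zero, which is again a contradiction.

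Finally, suppose $Y^*$ has no zero component, and put $j_\epsilon(U)=J_h(Y_\epsilon(U),U)$. Near $U^*$, the function $j_0$ is a strongly convex quadratic, and (1.4) gives $Y_\epsilon-Y_0=O(\epsilon^{\beta-1})$ and $\nabla j_\epsilon-\nabla j_0=O(\epsilon^{\beta-1})$. Adding the variational inequalities for $U$ and $U^*$ yields $t\lesssim\epsilon^{\beta-1}$. ∎

### 2.2 Problems (1.3) and (1.1): objective values

From now on $h=1/(\nu+1)$ and $\Omega_h=\{(ih,jh):1\le i,j\le\nu\}$. Let $P$ be restriction to $\Omega_h$, and let $A$ be the five-point approximation of $-\Delta$. We take

$$D=N=I,\qquad H=M=h^2I,\qquad (Z_d,U_d,c,b)=(Pz_d,Pu_d,Pg,Pq).$$

Grid functions are extended by zero to $\Gamma$. Put $(V,W)_h=h^2V^TW$, with norm $\|\cdot\|_h$. Let $I_h$ be bilinear interpolation and $Q_h$ the tensor trapezoidal rule on $\bar\Omega$. Every grid function equals $P\psi$ for a unique $\psi$ in

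$$\mathcal T_h=\operatorname{span}\{\sin k\pi x_1\sin l\pi x_2:1\le k,l\le\nu\}.$$

We use the following standard estimates, where $K$ is a cell and $\psi\in\mathcal T_h$:

$$\begin{gathered}\|v-I_hv\|_{L^\infty(K)}\lesssim h|v|_{H^2(K)},\qquad\|v-I_hv\|_{L^2}+h\|v-I_hv\|_{H^1}\lesssim h^2\|v\|_{H^2},\\ \|\psi\|_{H^2}\asymp\|AP\psi\|_h,\qquad\|I_hW\|_{H^1}^2\asymp(AW,W)_h.\end{gathered}\tag{2.2}$$

A grid function $X$ also acts as a diagonal matrix. For $0\le X\le1$, coercivity and duality give

$$\|A(A+\lambda X)^{-1}V\|_h\lesssim\|V\|_h,\qquad\|(A+\lambda X)^{-1}V\|_h\lesssim\|A^{-1}V\|_h.\tag{2.3}$$

Recall also that $H^2(\Omega)$ is an algebra and embeds compactly in $C^{0,3/4}(\bar\Omega)$.

Optimality systems of the following form are known [5, 11]. We include the short argument, which uses Barbu's penalization [1].

**Lemma 2.1** *For each $(y^*,u^*)\in\mathcal S$ there are $p\in H^2\cap H_0^1$ and $0\le\chi\le1$, with $\chi=1_{y^*>0}$ wherever $y^*\ne0$, such that*

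$$-\Delta p+\lambda\chi p=z_d-y^*,\qquad u^*=\min(q,u_d+p/\alpha).\tag{2.4}$$

*For each local solution of (1.3) with $\epsilon\ge0$ there are $S$ and $X$ such that*

$$(A+\lambda X)S=Z_d-Y,\qquad U=\min(b,U_d+S/\alpha).\tag{2.5}$$

*Here $X=\phi_\epsilon'(Y)$, except that any $X_i\in[0,1]$ is allowed when $\epsilon=0$ and $Y_i=0$.*

**Proof:** Replace $y^+$ by $\phi_\epsilon(y)$ in (1.1), and add $\|u-u^*\|_{L^2}^2$ to the objective. For a given control, the two states differ by $O(\epsilon)$ in $H^2$. Hence the minimizers $(y_\epsilon,u_\epsilon)$ satisfy $\|u_\epsilon-u^*\|_{L^2}^2\lesssim\epsilon$, and $y_\epsilon\to y^*$ uniformly. Their adjoint states are bounded in $H^2$, and $0\le\phi'_\epsilon(y_\epsilon)\le1$. Passing to weak limits in the optimality system gives (2.4).

For $\epsilon>0$, (2.5) is the KKT system. For $\epsilon=0$, the preceding argument applies in a small ball. ∎

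We call a feasible point of (1.3) *stationary* if it satisfies (2.5). Put

$$\mu=p-\alpha(u^*-u_d)=\alpha(u_d+p/\alpha-q)^+.$$

Testing (2.4) with $y-y^*$ shows that every feasible pair of (1.1) satisfies

$$J(y,u)-J(y^*,u^*)=-\int_\Omega\mu(u-u^*)+\lambda\int_\Omega p(y^+-\chi y)+\frac12\|y-y^*\|_{L^2}^2+\frac\alpha2\|u-u^*\|_{L^2}^2.\tag{2.6}$$

This identity uses only (2.4) and the feasibility of $(y^*,u^*)$. Note that $y^+-\chi y\ge0$.

Part (a) of the next lemma uses the fact that taking positive parts preserves bounded variation of the derivative; compare Savaré [12]. Part (b) is the averaging technique described in [10].

**Lemma 2.2** *(a) If $v\in H^2$ and $w$ is continuous and piecewise bilinear, then*

$$\Big|Q_h(v^+w)-\int_\Omega v^+w\Big|\lesssim h^2\|v\|_{H^2}\|w\|_{H^1}.$$

*The same holds for $w\in H^2$, with $\|w\|_{H^2}$ on the right.*

*(b) If $v\in H^2\cap H_0^1$, then*

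$$\Big|(APv,W)_h+\int_\Omega\Delta v\,I_hW\Big|\lesssim h^2\|v\|_{H^2}\|AW\|_h.$$

*The left side is also $\lesssim h^2\|v\|_{H^3(O)}\|I_hW\|_{H^1}$ if $O\subset\Omega$ contains all points of $\Omega$ within $2h$ of $\operatorname{supp}W$.*

**Proof:** (a) By (2.2) we may replace $v$ by $I_hv$. Let $f$ be the restriction of $I_hv$ to a horizontal or vertical line, and set $n(f)=\|f'\|_\infty+\operatorname{Var}(f')$. Negative jumps of $(f^+)'$ occur only where $f>0$, and there they are jumps of $f'$. The signed sum of all jumps is at most $2\|f'\|_\infty$. Thus $n(f^+)\lesssim n(f)$.

With hat functions $\varphi_i$, the trapezoidal error on this line is

$$\sum_iw(ih)\int_0^1\big(f^+(ih)-f^+\big)\varphi_i=O\big(h^2n(f)\|w\|_\infty\big).$$

Here the interior terms are controlled by the local variation of $(f^+)'$, and the two end terms by its supremum. Now apply the trapezoidal rule in one variable at a time and use the Cauchy–Schwarz inequality. The mean square of $\|w\|_\infty$ over the lines is $\lesssim\|w\|_{H^1}^2$. The mean square of $n(f)$ is bounded by the squared discrete $L^2$ norms of the first and second difference quotients of $v$. These are $\lesssim\|v\|_{H^2}^2$ by the Bramble–Hilbert lemma. For $w\in H^2$, apply the result to $I_hw$.

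(b) Let $T_k$ be averaging in $x_k$ against the hat function of unit mass, and let $\delta_k^2$ be the second difference quotient. Since $T_k\partial_k^2=\delta_k^2$, the expression to be estimated equals

$$-(v-T_2v,\delta_1^2W)_h-(v-T_1v,\delta_2^2W)_h.$$

There are no boundary terms, because $v-T_2v$ vanishes for $x_1\in\{0,1\}$, and symmetrically for $v-T_1v$. The nodal functionals $v-T_kv$ annihilate affine functions, and their first differences annihilate quadratics. The Bramble–Hilbert lemma gives the first bound directly, and the second after one summation by parts. ∎

Suppose $u=\min(q,u_d+\tilde p/\alpha)$ with $\tilde p$ in a bounded subset of $H^2\cap H_0^1$, and let $y$ be its state. Then $\Delta y$ is a linear combination of positive parts of functions bounded in $H^2$. By Lemma 2.2,

$$F_1:=APy+P\Delta y\quad\text{satisfies}\quad\|A^{-1}F_1\|_h\lesssim h^2.\tag{2.7}$$

For any $(Y,U)$ feasible in (1.3), the error $E=Y-Py$ solves

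$$(A+\lambda\tilde X)E=U-Pu-F_1-\lambda r_\epsilon(Py),\qquad\tilde X=\int_0^1\phi_\epsilon'(Py+\theta E)\,d\theta.\tag{2.8}$$

**Theorem 2.2** *For all $h$, all $\epsilon\in[0,1]$, all $(y^*,u^*)\in\mathcal S$ and all $(Y,U)\in\mathcal S_{h,\epsilon}$,*

$$|J_h(Y,U)-J_h(Py^*,Pu^*)|\le C(h^2+\epsilon).$$

*Moreover, $\inf_{(y^*,u^*)\in\mathcal S}\|U-Pu^*\|_\infty\to0$ as $(h,\epsilon)\to0$, uniformly over $\mathcal S_{h,\epsilon}$.*

**Proof:** Let $(y,u)$ be as in (2.7). Then (2.3), (2.7) and (2.8) give $\|Y_\epsilon(Pu)-Py\|_h\lesssim h^2+\epsilon$. Next, use the identity

$$\min(v_1,v_2)^2=v_1^2-(v_1+v_2)(v_1-v_2)^+$$

with $v_1=q-u_d$ and $v_2=\tilde p/\alpha$. By Lemma 2.2(a), $Q_h$ integrates the integrand of $J(y,u)$ with error $O(h^2)$. On $\Gamma$ we have $y=0$ and $u=\min(q,u_d)$, so the contribution $\Gamma_h$ of the boundary nodes is independent of $\tilde p$. Consequently

$$J(y,u)-\Gamma_h=J_h(Py,Pu)+O(h^2)=J_h(Y_\epsilon(Pu),Pu)+O(h^2+\epsilon).\tag{2.9}$$

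The adjoint states of elements of $\mathcal S$ are bounded in $H^2$, so (2.9) applies to $u^*$. Since $Pu^*\le b$, this proves the upper bound on $J_h(Y,U)$.

In particular $\|Y\|_h$ is bounded, and so is $\|AS\|_h$ by (2.5). Choose $\tilde p\in\mathcal T_h$ with $P\tilde p=S$. The corresponding control $u$ satisfies $Pu=U$ exactly. Now (2.9) and $J(y^*,u^*)\le J(y,u)$ give the lower bound.

These controls $u$ form a minimizing family as $(h,\epsilon)\to0$, and they lie in a compact subset of $C(\bar\Omega)$. This proves the last assertion. ∎

### 2.3 Problems (1.3) and (1.1): states and controls

Fix $(y^*,u^*)\in\mathcal S$. We have $\Delta p\in L^\infty$ and $\Delta y^*\in H^1\cap C^{0,3/4}$. By interior and flat-boundary regularity [9], $p\in C^{1,3/4}$ and $y^*\in H^3\cap C^{2,3/4}$ up to $\Gamma$, away from the corners.

Let $\Sigma$ be the closure of $\{x\in\Omega:y^*(x)=0\}$, which we call the nodal set. Put $\omega(x)=x_1(1-x_1)x_2(1-x_2)$. We make two assumptions.

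**(A1)** There is $\sigma>0$ such that $J(y,u)\ge J(y^*,u^*)+\sigma\|u-u^*\|_{L^2}^2$ for all feasible $(y,u)$ with $u$ near $u^*$ in $L^2$.

**(A2)** The gradient of $y^*$ does not vanish on $\Sigma\cap\Omega$. On each open side of the square, $\partial_ny^*$ has only simple zeros. Near the corners, $|y^*|\gtrsim\omega$.

By (2.6), (A1) holds for instance when $p\ge0$. Assumption (A2) allows $y^*$ to change sign and $\Sigma$ to reach $\Gamma$. Nothing is assumed about the active set, strict complementarity, or the discrete solutions.

Choose $L>0$ with $|\nabla y^*|\le L$ on $\Sigma$. For $0\le\epsilon\le1/e$ define

$$\ell_0=\begin{cases}|\log\epsilon|&\beta=3,\\1&\beta>3,\end{cases}\qquad\ell_1=\begin{cases}1&\Sigma\cap\Gamma=\emptyset,\\|\log\epsilon|^{1/2}&\text{otherwise},\end{cases}$$

$$\rho_0=h^2+\epsilon^2\ell_0\ell_1,\qquad\rho=\rho_0+h\,\hat\kappa\Big(\frac{2\pi\epsilon}{Lh}\Big).$$

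Terms containing the factor $\epsilon^2$ are read as zero when $\epsilon=0$.

**Theorem 2.3** *Let $(y^*,u^*)\in\mathcal S$ satisfy (A1) and (A2). There are $\delta,C>0$ such that, for $h\le\delta$ and $0\le\epsilon\le\delta$, every stationary point of (1.3) with $\|U-Pu^*\|_h\le\delta$ satisfies*

$$\|Y-Py^*\|_h+\|U-Pu^*\|_h\le C\rho.\tag{2.10}$$

*If all elements of $\mathcal S$ satisfy (A1) and (A2), then $\mathcal S$ is finite. In that case, for small $h$ and $\epsilon$, every $(Y,U)\in\mathcal S_{h,\epsilon}$ satisfies (2.10) with one of them.*

The proof needs a local description of $y^*$ and five lemmas. Throughout, $h$ and $\epsilon$ are small. By (A2), $\bar\Omega$ is covered by finitely many relatively open rectangles of two kinds.

On a *sign rectangle*, $|y^*|\gtrsim\omega$.

A *nodal rectangle* has, after a symmetry of the square, the form $R_1\times R_2$ with $\bar R_1\subset(0,1)$. In it, $\Sigma$ is a graph $x_1=\xi(x_2)$, with values in a compact subset of $R_1$. Either the closure of the rectangle lies in $\Omega$, and we put $m=1$, or the rectangle rests on the side $x_2=0$, and we put $m=x_2$. In both cases

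$$\partial_1y^*\asymp m,\quad|p|\lesssim m,\quad|\partial_1^2y^*|+|\partial_1p|\lesssim m^{3/4},\quad|\xi'|\lesssim1,\quad|\xi''|\lesssim1/m.\tag{2.11}$$

At an interior zero this is the implicit function theorem. At a zero of $\partial_ny^*$, apply that theorem to the $C^1$ function $y^*/x_2$. Then use that $p$, $\partial_1p$ and $\partial_1^2y^*$ vanish on $x_2=0$, and differentiate $y^*(\xi(x_2),x_2)=0$ twice. The weight $m=x_2$ occurs only if $\Sigma$ meets $\Gamma$.

We fix a smooth partition of unity subordinate to this cover. The first lemma treats one grid row of a nodal rectangle.

**Lemma 2.3** *Let $0<m\le1$ and $f\in C^2(R_1)$, with $f(\xi)=0$, $f'\asymp m$ and $|f''|\lesssim m^{3/4}$. Put $a=f'(\xi)$ and $f_i=f(ih)$. With sums over $ih\in R_1$, and for every $s>0$,*

$$h\sum r_\epsilon(f_i)\lesssim h\epsilon+\frac{\epsilon^2\ell_0}{m+\epsilon},\tag{2.12}$$

$$h\sum\big(\phi_\epsilon'(f_i+s)-\phi_\epsilon'(f_i-s)\big)\lesssim\frac sm+h\min\Big(1,\frac s\epsilon\Big).\tag{2.13}$$

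*Let $G$ be Lipschitz on $\mathbb R$ with support in $R_1$, and let $G_h$ be its piecewise linear interpolant. Then*

$$\Big|h\sum\phi_\epsilon'(f_i)G(ih)-\int_\xi^\infty G_h-G(\xi)e_h\Big|\lesssim\Big(h^2+\frac{\epsilon^2\ell_0}{(m+\epsilon)^2}\Big)\big(\|G'\|_\infty+m^{-1/4}\|G\|_\infty\big),\tag{2.14}$$

*where*

$$e_h=-\frac h\pi\sum_{k\ge1}\hat\kappa\Big(\frac{2\pi k\epsilon}{ah}\Big)\frac{\sin(2\pi k\xi/h)}k,\qquad|e_h|\lesssim h\,\hat\kappa\Big(\frac{2\pi\epsilon}{ah}\Big).\tag{2.15}$$

**Proof:** A Riemann sum of a nonnegative function is at most its integral plus $h$ times the sum of its variation and supremum. Applied to the majorant of $r_\epsilon(f)$ from (1.4), this gives (2.12). Applied to the summand of (2.13), it gives the bound $C(s/m+h)$. Applied to the majorant of $\phi_\epsilon''$, it gives $h\sum\phi_\epsilon''(f_i+\theta)\lesssim1/m+h/\epsilon$ for every $\theta$. Integration over $|\theta|\le s$ completes (2.13).

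The bound in (2.15) follows by Abel summation, since $\hat\kappa$ decreases to zero and the partial sums of $\sum k^{-1}\sin k\theta$ are uniformly bounded.

If $m\le\epsilon$, (2.14) is immediate, because its left side is $O(\|G\|_\infty)$. Otherwise put $\eta=\epsilon/m$, $s_i=ih-\xi$, and

$$\Theta(s)=\phi_\epsilon'(as)-\frac1h\int_{-\infty}^s(1-|r|/h)^+dr.$$

The sum minus the integral in (2.14) equals

$$h\sum_{ih\in R_1}G(ih)\big(\phi_\epsilon'(f_i)-\phi_\epsilon'(as_i)\big)+h\sum_{i\in\mathbb Z}\big(G(ih)-G(\xi)\big)\Theta(s_i)+G(\xi)\,h\sum_{i\in\mathbb Z}\Theta(s_i).$$

The function $\Theta$ is odd, integrable and of bounded variation. The Fourier transform of its derivative is

$$\hat\kappa(\epsilon\tau/a)-\Big(\frac{\sin(h\tau/2)}{h\tau/2}\Big)^2.$$

Poisson summation therefore gives $h\sum\Theta(s_i)=e_h$. This includes $\epsilon=0$, by our convention for $\phi_0'(0)$.

Let $B(s)=\min(|s|,1)(1+|s|/\eta)^{1-\beta}$, with $B=0$ if $\epsilon=0$. The Riemann sum bound gives

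$$h\sum B(s_i)\lesssim\eta^2\ell_0+h\eta\lesssim\eta^2\ell_0+h^2.$$

The numbers $f_i$ and $as_i$ have the same sign, have modulus $\gtrsim m|s_i|$, and differ by $O(m^{3/4}s_i^2)$. Hence (1.4) yields

$$|\phi_\epsilon'(f_i)-\phi_\epsilon'(as_i)|\lesssim m^{-1/4}B(s_i),\qquad|G(ih)-G(\xi)|\,|\Theta(s_i)|\lesssim\|G'\|_\infty\big(B(s_i)+h1_{|s_i|\le h}\big).$$

Summation proves (2.14). ∎

To sum over rows, write $[f]_j=\max_{x_1}|f(x_1,jh)|$ and $m_j=m(jh)$ for $1\le j\le\nu$.

**Lemma 2.4** *If $v\in H^2\cap H_0^1$, then $\|v/\omega\|_{L^2}+\|P(v/\omega)\|_h\lesssim\|v\|_{H^2}$. If $f=I_hW$ for a grid function $W$, or $f=\partial_1\psi$ with $\psi\in\mathcal T_h$, then*

$$h\sum_j[f]_j^2\lesssim\|f\|_{L^2}\|f\|_{H^1},\qquad h\sum_j\frac{[f]_j}{m_j+\epsilon}\lesssim\ell_1\|f\|_{H^1}\quad(\epsilon>0).$$

**Proof:** For the first assertion, apply Hardy's inequality, or its discrete version, in each variable. In the discrete case, note that the mixed difference quotient of $v$ is a cell average of $\partial_1\partial_2v$.

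In both cases $f(\cdot,jh)$ has a zero, so

$$[f]_j^2\le2\|f(\cdot,jh)\|_{L^2}\|\partial_1f(\cdot,jh)\|_{L^2}.$$

For these two classes of functions, sums of squares over the rows are comparable to integrals in $x_2$. This gives the first displayed bound. Since $f(\cdot,0)=0$, the discrete Hardy inequality in $j$ also gives $h\sum[f]_j^2/(jh)\lesssim\|f\|_{H^1}^2$. The second bound follows from the Cauchy–Schwarz inequality and, when $m=x_2$, from $h\sum(jh+\epsilon)^{-1}\le\log(1+1/\epsilon)$. ∎

**Lemma 2.5** *Take $(y,u)=(y^*,u^*)$ in (2.7) and (2.8). Then $\|A^{-1}(F_1+\lambda r_\epsilon(Py^*))\|_h\lesssim\rho_0$. If $\zeta$ is a fixed smooth function supported in a nodal rectangle, every feasible $(Y,U)$ satisfies*

$$\|E\|_h+\|I_h(\zeta E)\|_{H^1}\lesssim\|U-Pu^*\|_h+\rho_0.$$

**Proof:** On a sign rectangle, $r_\epsilon(y^*)\lesssim\epsilon^2/\omega$. By Lemma 2.4, its contribution to $(r_\epsilon(Py^*),|W|)_h$ is $\lesssim\epsilon^2\|AW\|_h$. By (2.12) and Lemma 2.4, the contribution of a nodal rectangle is $\lesssim\rho_0\|I_hW\|_{H^1}$. Together with (2.7), this proves the first assertion. The bound on $\|E\|_h$ follows from (2.3) and (2.8).

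If $W$ is supported in $\operatorname{supp}\zeta$, Lemma 2.2 and the local $H^3$ regularity of $y^*$ give the stronger estimate

$$|(F_1+\lambda r_\epsilon(Py^*),W)_h|\lesssim\rho_0\|I_hW\|_{H^1}.$$

Summation by parts gives $(AE,\zeta^2E)_h\ge(A(\zeta E),\zeta E)_h-C\|E\|_h^2$. Testing (2.8) with $\zeta^2E$ therefore yields

$$\|I_h(\zeta E)\|_{H^1}^2\lesssim\|E\|_h^2+\big(\|U-Pu^*\|_h+\rho_0\big)\|I_h(\zeta E)\|_{H^1},$$

which proves the claim. ∎

**Lemma 2.6** *Put $X^*=\phi_\epsilon'(Py^*)$ and $F_2=(A+\lambda X^*)Pp+Py^*-Z_d$. Then $\|A^{-1}F_2\|_h\lesssim\rho$.*

**Proof:** Let $\psi\in\mathcal T_h$ with $\|\psi\|_{H^2}\le1$. By (2.2), (2.4) and Lemma 2.2,

$$(F_2,P\psi)_h=\lambda\Big(Q_h(\phi_\epsilon'(y^*)p\psi)-\int_\Omega\chi p\psi\Big)+O(h^2).$$

Split $p\psi$ into terms $G=\zeta p\psi$, where $\zeta$ runs through the partition of unity. Each $G$ is bounded in $H^2$.

On a sign rectangle, $\chi$ is constant and $|\phi_\epsilon'(y^*)-\chi|\lesssim\epsilon^2/\omega^2$. By Lemma 2.4, applied to $p$ and $\psi$, the contribution is $O(h^2+\epsilon^2)$.

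On a nodal rectangle put $\gamma(x_2)=\int_{\xi(x_2)}^1G\,dx_1$, extended by zero outside $R_2$. Then

$$\gamma''=\int_\xi^1\partial_2^2G\,dx_1-\big(\xi''G+\xi'^2\partial_1G+2\xi'\partial_2G\big)\big|_{x_1=\xi}.$$

By (2.11), $\xi''G$ is bounded. Also $|\nabla G(\xi,x_2)|\le\int|\partial_1\nabla G|\,dx_1$ for almost every $x_2$. Hence $\|\gamma''\|_{L^1}\lesssim1$, and

$$\int_\Omega\chi G=h\sum_j\gamma(jh)+O(h^2).$$

By the cellwise bound in (2.2), replacing $G$ by $I_hG$ in this sum costs $O(h^2)$.

We now apply (2.14) on every row. Since $[\psi]_j\lesssim m_j^{3/4}$, (2.11) gives

$$[\partial_1G]_j+m_j^{-1/4}[G]_j\lesssim m_j[\partial_1\psi]_j+m_j^{3/2}.$$

Lemma 2.4 and $h\sum m_j^{-1/2}\lesssim1$ then yield

$$Q_h(\phi_\epsilon'(y^*)G)-\int_\Omega\chi G=h\sum_jG(\xi(jh),jh)\,e_{h,j}+O(\rho_0),\tag{2.16}$$

where $e_{h,j}$ is the quantity (2.15) for row $j$. On each row $a\le L$, so the right side is $O(\rho)$. ∎

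The last lemma is a second order necessary condition. Surface terms of this type appear in [6, 7]; see also [11]. For $v\in L^2$, let $w_v\in H^2\cap H_0^1$ solve $-\Delta w_v+\lambda\chi w_v=v$. For continuous $w$ put

$$\mathcal B(w)=\int_\Sigma\frac{p\,w^2}{|\nabla y^*|}\,ds.$$

In a nodal rectangle $ds/|\nabla y^*|=dx_2/\partial_1y^*$, so the integral is finite by (2.11).

**Lemma 2.7** *Let $v\in L^2$ satisfy $\mu v=0$, and $v\le0$ on $\{u^*=q\}$. Then*

$$\alpha\|v\|_{L^2}^2+\|w_v\|_{L^2}^2+\lambda\mathcal B(w_v)\ge2\sigma\|v\|_{L^2}^2.$$

**Proof:** Let $u_\tau=\min(q,u^*+\tau v)$, with state $y_\tau$. Then $\mu(u_\tau-u^*)=0$, and $(u_\tau-u^*)/\tau\to v$ in $L^2$ as $\tau\downarrow0$. The quotients $w_\tau=(y_\tau-y^*)/\tau$ are bounded in $H^2$. Since $y^*\ne0$ almost everywhere, they converge uniformly to $w_v$. In view of (2.6) and (A1), it remains to show that

$$\tau^{-2}\int_\Omega p(y_\tau^+-\chi y_\tau)\to\tfrac12\mathcal B(w_v).$$

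The function $y_\tau^+-\chi y_\tau$ is at most $\tau|w_\tau|$, and it vanishes unless $|y^*|\le\tau|w_\tau|$. A sign rectangle therefore contributes at most $C\int_{\{\omega\le C\tau\}}|p|/\omega$, which tends to zero by Lemma 2.4.

On a horizontal line of a nodal rectangle with partition function $\zeta$, substitute $s=y^*/\tau$. The contribution of the line becomes

$$\int\frac{\zeta p}{\partial_1y^*}\Big((s+w_\tau)^+-1_{s>0}(s+w_\tau)\Big)ds.$$

It is uniformly bounded by (2.11), and it tends to the value of $\zeta pw_v^2/(2\partial_1y^*)$ at $x_1=\xi$. Dominated convergence in $x_2$ finishes the proof. ∎

**Proof of Theorem 2.3:** We normalize the error and argue by contradiction, as is customary for smooth problems [2]. If (2.10) fails, Lemma 2.5 provides a sequence of stationary points with

$$h\to0,\qquad\epsilon\to0,\qquad t:=\|U-Pu^*\|_h\to0,\qquad\rho/t\to0.$$

We omit the sequence index and pass to subsequences freely. Since $\hat\kappa$ is continuous and $\hat\kappa(0)=1$, we have $\rho\ge h/2$ whenever $\epsilon/h$ is small enough. Thus

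$$h\lesssim t+\epsilon.\tag{2.17}$$

*Step 1: limits.* With $X$ from (2.5), set

$$V=(U-Pu^*)/t,\qquad W=(Y-Py^*)/t,\qquad\hat W=(A+\lambda X)^{-1}V.$$

Regard grid functions as constant on the squares of side $h$ centered at the nodes. Then $V\rightharpoonup v$ in $L^2$ for some $v$. Put $w=w_v$.

By Lemma 2.5, $\|Y-Py^*\|_h\to0$. Hence $X$ and the coefficient $\tilde X$ in (2.8) tend to $\chi$ in measure. By (2.3), the interpolants of $\hat W$ in $\mathcal T_h$ are bounded in $H^2$. Testing the equation for $\hat W$ with functions in $C_c^\infty(\Omega)$ identifies their limit as $w$. The same argument applies to $(A+\lambda\tilde X)^{-1}V$, which differs from $W$ by $O(\rho_0/t)$ in $\|\cdot\|_h$. Therefore

$$\|\hat W-Pw\|_\infty\to0,\qquad\|W-Pw\|_h\to0.$$

If $\tilde\zeta$ is a cutoff supported in a nodal rectangle, Lemma 2.5 shows that $I_h(\tilde\zeta(W-Pw))$ is bounded in $H^1$. By Lemma 2.4,

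$$h\sum_j\big[I_h(\tilde\zeta(W-Pw))\big]_j^2\to0.\tag{2.18}$$

*Step 2: the surface term.* We claim that

$$t^{-1}\big((X-X^*)Pp,\hat W\big)_h\to\mathcal B(w).\tag{2.19}$$

On a sign rectangle, use the bound on $\phi_\epsilon''$ where $t|W|\le|y^*|/2$, and $|X-X^*|\le1$ elsewhere. This gives

$$\frac{|X-X^*|}t\lesssim\min\Big\{\frac{|W|}\omega,\ \frac{\epsilon^2|W|}{\omega^3}+\frac{tW^2}{\omega^2}\Big\}.$$

For fixed $s>0$, the second bound shows that the nodes with $\omega\ge s$ contribute $o(1)$. By the first bound, the remaining nodes contribute at most

$$C\|P(p/\omega)\|_h\|W\|_h\max_{\omega<s}|\hat W|.$$

The upper limit of this quantity tends to zero with $s$, since $w=0$ on $\Gamma$. So sign rectangles contribute nothing in the limit.

Now consider a nodal rectangle with partition function $\zeta$. Choose a compact subrectangle $R_1'\times R_2'$ containing $\operatorname{supp}\zeta$, with the range of $\xi$ in the interior of $R_1'$. For $x_2\in R_2'$, let $j$ be the nearest row. By (2.18), we may assume that for almost every $x_2$,

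$$\max_{ih\in R_1'}|W_{ij}-w(ih,x_2)|\to0.$$

Fix such an $x_2>0$. Put $f=y^*(\cdot,jh)$, $\xi=\xi(x_2)$ and $a=\partial_1y^*(\xi,x_2)$. For $\theta\in\mathbb R$ define measures on $R_1$ by

$$\pi_h=\frac ht\sum_i(X-X^*)_{ij}\,\delta_{ih},\qquad\pi_h^\theta=\frac ht\sum_i\big(\phi_\epsilon'(f_i+t\theta)-\phi_\epsilon'(f_i)\big)\delta_{ih}.$$

Apply (2.14) to $f$ and to $f+t\theta$. The shift moves the zero by $-t\theta/a+o(t)$, and the slope at the new zero is at most $L+O(t)$. Since $\kappa$ has a finite first moment, $\hat\kappa$ is Lipschitz. Hence the terms $e_h$ and the remainders are $O(\rho+\epsilon t)=o(t)$, with constants depending on $x_2$ and $\theta$. It follows that

$$\int G\,d\pi_h^\theta\to\theta G(\xi)/a$$

for every Lipschitz $G$ supported in $R_1$. Each $\pi_h^\theta$ has one sign, so on $R_1'$ it converges weakly to $(\theta/a)\delta_\xi$.

By monotonicity, $\pi_h^{\theta_1}\le\pi_h\le\pi_h^{\theta_2}$ wherever $\theta_1<W_{ij}<\theta_2$. This also holds for $\epsilon=0$. Near $\xi$ we can take $\theta_1,\theta_2$ arbitrarily close to $w(\xi,x_2)$. On the rest of $R_1'$ we take $\mp(\|w\|_\infty+1)$. Thus $\pi_h$ converges weakly on $R_1'$ to $(w(\xi,x_2)/a)\delta_\xi$, with bounded total variation, and

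$$\int\zeta p\hat W\,d\pi_h\to\frac{\zeta pw^2}{\partial_1y^*}(\xi,x_2).$$

To integrate in $x_2$, put $\Lambda_j=1+\max_{ih\in R_1'}|W_{ij}|$. Use (2.13) with $s=t\Lambda_j$, together with $|p|\lesssim m$ and (2.17). This bounds the left side by $C\Lambda_j$ on every row. By (2.18), $\Lambda_j$ is bounded in $L^2(dx_2)$. Vitali's theorem now gives (2.19).

*Step 3: the limiting inequality.* Subtracting the adjoint equations gives

$$(A+\lambda X)(S-Pp)+\lambda(X-X^*)Pp+(Y-Py^*)=-F_2.\tag{2.20}$$

Test this with $\hat W/t$. By Lemma 2.6 and (2.19),

$$t^{-1}(S-Pp,V)_h\to-\|w\|_{L^2}^2-\lambda\mathcal B(w).$$

The projection formula in (2.5) implies $(\alpha(U-U_d)-S,Pu^*-U)_h\ge0$, that is,

$$\alpha-t^{-1}(P\mu,V)_h\le t^{-1}(S-Pp,V)_h.$$

At each node $\mu V\le0$. Therefore

$$\int_\Omega\mu v=0,\qquad\alpha+\|w\|_{L^2}^2+\lambda\mathcal B(w)\le0.\tag{2.21}$$

*Step 4: the sign of $v$.* Let $f=q-u_d-p/\alpha\in H^2$. Then $\{u^*=q\}=\{f\le0\}$ and $tV\le Pf^+$. Clearly $v\le0$ on the open set $\{f<0\}$.

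Suppose $f$ vanishes on at least half of a square $K$ of side $h$ centered at a node. Approximate $f$ on $K$ by an affine function with uniform error $O(h|f|_{H^2(K)})$. This affine function is $O(h|f|_{H^2(K)})$ on half of $K$, hence on all of $K$, and so is $f$. The $L^2$ norm of $V^+$ on the union of these squares is therefore $O(h^2/t)=o(1)$. By Lebesgue's density theorem, they cover $\{f=0\}$ up to a set of measure $o(1)$. Since $V$ is bounded in $L^2$, we obtain $v\le0$ on $\{f=0\}$ as well.

Together with (2.21), this gives $\mu v=0$, so Lemma 2.7 applies. As $\|v\|_{L^2}\le1$, the lemma and (2.21) force $v=0$. Then $w=0$, and (2.21) reads $\alpha\le0$. This contradiction proves (2.10).

Finally, the optimal controls form a compact set by (2.4). If each satisfies (A1), they are isolated and hence finite in number. The remaining assertion follows from Lemma 2.1 and Theorem 2.2. ∎

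Inserting the two kernels into (2.10) gives the following parameter choices.

**Corollary 2.1** *Under the assumptions of Theorem 2.3, let $C_0\ge L/(2\pi)$ be fixed and suppose $\Sigma\cap\Gamma=\emptyset$. Then*

$$\|Y-Py^*\|_h+\|U-Pu^*\|_h\lesssim\begin{cases}h^2|\log h|^3&\text{for (1.5) with }\epsilon=C_0h|\log h|,\\ h^2&\text{for (1.6) with }\epsilon=C_0h.\end{cases}$$

*If $\Sigma$ meets $\Gamma$, both bounds hold with an additional factor $|\log h|^{1/2}$. The same bounds hold for $|J_h(Y,U)-J_h(Py^*,Pu^*)|$.*

## 3 Examples

Both examples use the five-point scheme and the square root smoothing (1.5). For $(Y,U)\in\mathcal S_{h,\epsilon}$, let $\mathcal E$ denote the left side of (2.10). The assertions are proved in the Appendix.

**Example 3.1** Let $p=\sin\pi x_1\sin\pi x_2$, so that $APp=\lambda_hPp$ with $\lambda_h=2\pi^2+O(h^2)$. Take $q=1$, $g=0$ and $u_d=-p/\alpha$.

1. Fix any $h$ and let $z_d=\lambda_hp$. Then $\mathcal S_h=\{(0,0)\}$, and the elements of $\mathcal S_{h,\epsilon}$ have norm $\asymp\epsilon^{2/3}$ as $\epsilon\to0$.
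2. Let $z_d=2\pi^2p$. Then $\mathcal S=\{(0,0)\}$ and (A1) holds, but $\mathcal E\gtrsim\epsilon^{2/3}$ for small $\epsilon$ and $h\le\epsilon$.

Thus the exponent in Theorem 2.1 is sharp for (1.5) on every mesh, and the rate $O(\epsilon)$ of [4] can fail without its hypothesis. The second part shows that (A2) cannot be omitted from Theorem 2.3.

**Example 3.2** Let $\Sigma\subset\Omega$ be a smooth simple closed curve that contains a segment of the line $x_1=1/3$, with its interior to the right of the segment. Let $s$ be the signed distance to $\Sigma$, positive inside. Choose $y^*$ smooth and nonzero in $\Omega\setminus\Sigma$, with

$$y^*=s+\tfrac\lambda6(s^+)^3\ \text{ near }\Sigma,\qquad y^*=-\omega\ \text{ near }\Gamma.$$

Take a small rectangle $R$ around a point of the segment, in which the first formula holds with $s=x_1-1/3$. Put

$$p=\big(1+\tfrac\lambda2(s^+)^2\big)\zeta_1(x_1)\zeta_2(x_2).$$

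Here $\zeta_1,\zeta_2\ge0$ are smooth, their product is supported in $R$ and is not identically zero, and $\zeta_1=1$ near $1/3$. With $\chi=1_{y^*>0}$, define

$$q=1,\qquad u_d=-p/\alpha,\qquad g=-\Delta y^*+\lambda(y^*)^+,\qquad z_d=y^*-\Delta p+\lambda\chi p.$$

These data lie in $W^{2,\infty}(\Omega)$. The pair $(y^*,0)$ is the unique solution of (1.1), and it satisfies (A1) and (A2) with $L=1$. For all small $h$ with $1/h\equiv1\pmod3$, and all small $\epsilon\ge0$,

$$\mathcal E\asymp h^2+\epsilon^2|\log\epsilon|+h\,\hat\kappa(2\pi\epsilon/h).\tag{3.1}$$

In particular, $\mathcal E\asymp h$ for the unsmoothed scheme, and more generally whenever $\epsilon=O(h)$. The last term of (3.1) is $\gtrsim h^{3/2}$ for $\epsilon\le h|\log h|/(4\pi)$. For larger $\epsilon$, the middle term is $\gtrsim h^2|\log h|^3$. Hence no choice of small $\epsilon$ improves the first rate in Corollary 2.1. We do not know whether the additional factor $|\log h|^{1/2}$ is necessary when $\Sigma$ meets $\Gamma$.

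## Appendix: Proofs of Examples 3.1 and 3.2

**Example 3.1.** In part 1, every feasible point of (1.2) satisfies

$$J_h(Y,U)-J_h(0,0)=\lambda(Pp,Y^+)_h+\tfrac12\|Y\|_h^2+\tfrac\alpha2\|U\|_h^2.$$

Hence $\mathcal S_h=\{(0,0)\}$. In part 2, (2.6) with $\chi=0$ gives uniqueness and (A1).

In both parts write $\mathcal E=\|Y\|_h+\|U\|_h$. By Theorems 2.1 and 2.2 respectively, $\|U\|_\infty\to0$. The control bound is therefore eventually inactive, and $S=Pp+\alpha U$. Testing (2.5) with $Pp$ gives $\min_i\phi_\epsilon'(Y_i)\lesssim\mathcal E$ in part 1, and $\min_i\phi_\epsilon'(Y_i)\lesssim\mathcal E+h^2$ in part 2.

The state equation gives $\|Y\|_\infty\lesssim\|AY\|_h\lesssim\mathcal E+\epsilon$. Moreover,

$$\phi_\epsilon'(t)\ge\frac{\epsilon^2}{4(|t|+\epsilon)^2}.$$

Thus $\epsilon^2\lesssim(\mathcal E+\epsilon)^3$ in both parts, and $\mathcal E\gtrsim\epsilon^{2/3}$ for small $\epsilon$. The upper bound in part 1 is Theorem 2.1. ∎

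**Example 3.2.** Near $\Sigma$ we have

$$g=-\big(1+\tfrac\lambda2(s^+)^2\big)\Delta s+\tfrac{\lambda^2}6(s^+)^3.$$

Near $\Sigma\cap R$ we have

$$-\Delta p+\lambda\chi p=\tfrac{\lambda^2}2(s^+)^2\zeta_2-\big(1+\tfrac\lambda2(s^+)^2\big)\zeta_2''.$$

So the data lie in $W^{2,\infty}$. System (2.4) holds with $u^*=0$, $\mu=0$ and $p\ge0$, and (2.6) gives uniqueness and (A1). Assumption (A2) holds by construction. The upper bound in (3.1) is therefore Theorem 2.3.

For the lower bound, let $\psi=\sin\pi x_1\sin\pi x_2$. Testing (2.8) with $P\psi$ gives $(r_\epsilon(Py^*),P\psi)_h\lesssim\mathcal E+h^2$. Since $r_\epsilon(t)\ge\epsilon^2/(4(|t|+\epsilon))$, summation over the nodes in $R$ yields

$$\epsilon^2|\log\epsilon|\lesssim\mathcal E+h^2\qquad\text{if }\epsilon\ge h.\tag{A.1}$$

The rectangle $R$ is nodal and contains $\operatorname{supp}p$. Thus (2.16) applies with $G=p\psi$, $\xi=1/3$ and $a=1$. Since $\xi/h\in\mathbb Z+1/3$, on every row

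$$-e_h=\frac{\sqrt3\,h}{2\pi}(c_1-c_2+c_4-c_5+\cdots),\qquad c_k=\frac1k\,\hat\kappa\Big(\frac{2\pi k\epsilon}h\Big).$$

The $c_k$ decrease and $c_2\le c_1/2$, so the series is at least $c_1/2$. Consequently

$$h\,\hat\kappa(2\pi\epsilon/h)\lesssim|(F_2,P\psi)_h|+\rho_0.\tag{A.2}$$

Let $E_j$ be the maximum of $|Y-Py^*|$ over the nodes of row $j$ in $\operatorname{supp}p$. We claim that $h\sum_i|X-X^*|_{ij}\lesssim E_j$, with the sum over the same nodes. If $E_j\ge h/6$, this follows from (2.13) with $s=2E_j$. Otherwise, note that $|y^*|\ge|s_i|\ge h/3$ at these nodes, where $s_i=ih-1/3$. Hence

$$h\sum_i|X-X^*|_{ij}\lesssim E_j\,h\sum_i\frac{\epsilon^2}{(\epsilon+|s_i|)^3}\lesssim E_j.$$

This proves the claim. By Lemmas 2.4 and 2.5, $h\sum_jE_j\lesssim\mathcal E+\rho_0$.

As in Example 3.1, $S-Pp=\alpha U$ for small $h$ and $\epsilon$. Testing (2.20) with $P\psi$ now gives $|(F_2,P\psi)_h|\lesssim\mathcal E+\rho_0$. With (A.2), we obtain

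$$\rho\lesssim\mathcal E+\rho_0.$$

If $\epsilon<h$, then $\rho\asymp h$ and $\rho_0\lesssim h^2|\log h|$, so $\rho\lesssim\mathcal E$ for small $h$. If $\epsilon\ge h$, then (A.1) gives $\rho\lesssim\mathcal E+h^2$, while $h^2\le\rho/|\log\epsilon|$. So $\rho\lesssim\mathcal E$ for small $\epsilon$ in this case too. This proves (3.1). ∎
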